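# How Many Resamples Are Needed to Choose the Sample Fraction in Tail Index Estimation?

Claude

*Autonomous unpublished manuscript*

The two-step subsample bootstrap for Hill's estimator is computed from a finite number $B$ of resamples, whereas its theory concerns $B=\infty$. We find its limit behavior for every fixed $B$. We assume independent observations, a differentiable second-order condition of pure power type with parameter $\rho<0$, resample sizes $m$ that are powers of the sample size, and a search over $k\le m/\log m$. One resample gives the optimal rate of convergence, and so does any number from three on, but two resamples do not. With two, the selected number of order statistics is a random power of the optimal one, and the exponent has an explicit law. The asymptotic mean squared error is finite if and only if $B>\max(6,2-4\rho)$. If $B$ grows at most polynomially, the optimal sample fraction is estimated consistently if and only if $B\to\infty$.

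*AMS subject classifications:* 62G32, 62F40, 60J55.

*Key words and phrases:* tail index, bootstrap, Monte Carlo error, sample fraction, recurrence, local time.

## 1. INTRODUCTION

Consider independent observations $X_1,\dots,X_n$ from a distribution function $F$, and let $U$ be the inverse of $1/(1-F)$. We assume throughout that $U$ is absolutely continuous near infinity and that

$$tU'(t)/U(t)=\gamma+ct^{\rho}(1+o(1)),\qquad t\to\infty, \tag{1.1}$$

with $\gamma>0$, $\rho<0$ and $c\ne0$. This is the differentiable form of the second-order condition with rate function $ct^\rho$. We write $a=-\rho$. In terms of the order statistics $X_{n,1}\le\dots\le X_{n,n}$, put

$$\gamma_n(k):=\frac1k\sum_{i=1}^k\log\frac{X_{n,n-i+1}}{X_{n,n-k}},\qquad M_n(k):=\frac1k\sum_{i=1}^k\log^2\frac{X_{n,n-i+1}}{X_{n,n-k}}.$$

The first statistic is the estimator of Hill (1975). Its asymptotic mean squared error is smallest at

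$$k_0(n):=\left(\frac{\gamma^2(1+a)^2n^{2a}}{2ac^2}\right)^{1/(1+2a)}.$$

Building on Hall (1990), Danielsson, de Haan, Peng and de Vries (2001) estimate $k_0(n)$ by minimizing the bootstrap mean square of $M_n(k)-2\gamma_n(k)^2$ at two resample sizes. They single out the number $B$ of Monte Carlo replications as the one arbitrary element of their method. Their theorems treat the exact bootstrap expectation. We ask how large $B$ has to be.

The answer is not monotone in $B$. The rate of convergence is optimal for $B=1$ and for $B\ge3$, and it is lost for $B=2$. The reason is that the Monte Carlo criterion behaves like the squared distance from the origin of a $B$-dimensional random walk at time $k$, divided by $k^2$. For $B\ge3$ the walk is transient, and small $k$ are not selected. For $B=1$ it returns so often that the best return occurs at the latest times the bias permits. For $B=2$ close returns are rare, and the best one occurs at a random place on the logarithmic time scale.

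The method was developed further by Draisma *et al.* (1999), Gomes and Oliveira (2001) and Qi (2008); see Belzile and Davison (2026) for a review. We know of no limit theory for it with fixed $B$. Small numbers of resamples have been studied for bias correction and confidence intervals (Chang and Hall, 2015; Lam, 2022), where no minimization over a tuning parameter is involved. A random limit for a different threshold rule was found by Drees *et al.* (2020). The sequential rules of Drees and Kaufmann (1998), Boucheron and Thomas (2015) and Lederer *et al.* (2025) use no resampling. The last two give uniform guarantees with an iterated logarithm, whereas our results concern a fixed $F$.

The probabilistic background is the work of Dvoretzky and Erdős (1951) and Erdős and Taylor (1960). Logarithmic scaling for planar walks is treated by Nándori and Shen (2016), and visits to shrinking intervals on the line by Pène *et al.* (2013). Those results are for independent steps. Our statistic is nonlinear, and the resamples contain ties and overlap one another, so we prove the local limit theorem that we need.

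## 2. MAIN RESULTS

Draw $B$ resamples of size $m$ with replacement, where

$$0<\liminf\frac{\log m}{\log n}\le\limsup\frac{\log m}{\log n}<1. \tag{2.1}$$

Let $T_b(k)$ be the statistic $M_m(k)-2\gamma_m(k)^2$ computed from the $b$th resample. Define $k^*_B(m)$ as the smallest minimizer of

$$Q_B(m,k):=\frac1B\sum_{b=1}^BT_b(k)^2,\qquad 1\le k\le m/\log m.$$

The upper limit confines the search to the tail, as in Draisma *et al.* (1999). The target of this minimization is

$$N=N(m):=(1+1/a)^{2/(1+2a)}k_0(m).$$

Probabilities refer to the data and the resamples jointly. Let $W$ be a standard Brownian motion in $\mathbb R^B$ and put

$$Z(t):=W(t)+(2a)^{-1/2}t^{1+a}(1,\dots,1).$$

THEOREM 1. *Suppose* (1.1) *and* (2.1) *hold and $B\ge3$ is fixed. Then $|Z(t)|/t$ has almost surely a unique minimizer $\tau_B\in(0,\infty)$, and*

$$k_B^*(m)/N\xrightarrow{d}\tau_B.$$

For $B=1$ the process $Z$ has infinitely many zeros, and the bootstrap picks one of them at random. Let $L$ be the local time of $Z$ at zero and $\Lambda(t):=\int_0^ts\,dL(s)$. Then $0<\Lambda(\infty)<\infty$ almost surely.

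THEOREM 2. *Suppose* (1.1) *and* (2.1) *hold. Then*

$$k_1^*(m)/N\xrightarrow{d}\tau_1,\qquad\text{where}\quad P(\tau_1\le t)=E\,\frac{\Lambda(t)}{\Lambda(\infty)}.$$

THEOREM 3. *Suppose* (1.1) *and* (2.1) *hold. Then $\log k_2^*(m)/\log N\xrightarrow{d}\xi$, where*

$$P(\xi\le u)=2-\frac1u+\frac{2(1-u)}{u}\log(2-2u),\qquad \tfrac12<u<1.$$

Thus two resamples miss $N$ by a power. The law of the exponent does not depend on $F$, and its median is about $0.89$. Since $\xi>1/2$, the failure is not removed by requiring $k\ge\log m$.

The next result measures the risk of selecting too few order statistics. In this respect one resample is as good as three.

PROPOSITION 4. *For $B\neq2$ all positive moments of $\tau_B$ are finite, and*

$$P(\tau_B\le t)\asymp t^{|B-2|/2},\qquad t\downarrow0.$$

THEOREM 5. *Suppose* (1.1) *and* (2.1) *hold, $B\to\infty$, and $B=O(n^K)$ for some $K$. Then $k^*_B(m)/N\xrightarrow{p}1$.*

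We turn to the two-step method. Fix $0<\varepsilon<1/2$, let $n_1=[n^{1-\varepsilon}]$ and $n_2=[n_1^2/n]$, and draw $B$ resamples of each size. With $\nu:=\log k_B^*(n_1)/\log n_1$, the estimator of Danielsson *et al.* (2001) is

$$\tilde k:=\frac{k_B^*(n_1)^2}{k_B^*(n_2)}\left(\frac{\nu}{2-\nu}\right)^{2-2\nu}.$$

Let $\hat k$ be the integer in $[1,n/\log n]$ nearest to $\tilde k$. Below, a prime denotes an independent copy.

THEOREM 6. *Suppose* (1.1) *holds and $B$ is fixed.*

(1) *If $B\ne2$, then $\hat k/k_0(n)\xrightarrow{d}\Theta:=\tau_B^2/\tau_B'$ and*

$$\sqrt{k_0(n)}\,\frac{\gamma_n(\hat k)-\gamma}{\gamma}\xrightarrow{d}\frac{\mathcal N}{\sqrt\Theta}+\operatorname{sgn}(c)\frac{\Theta^a}{\sqrt{2a}},$$

*where $\mathcal N$ is standard normal and independent of $\Theta$.*

(2) *If $B=2$, then*

$$\frac{\log\tilde k}{\log k_0(n)}\xrightarrow{d}2(1-\varepsilon)\xi-(1-2\varepsilon)\xi'\qquad\text{and}\qquad\sqrt{k_0(n)}\,|\gamma_n(\hat k)-\gamma|\xrightarrow{p}\infty.$$

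As usual, the asymptotic mean squared error is the second moment of the limit distribution at the rate $\sqrt{k_0(n)}$.

COROLLARY 7. *Suppose* (1.1) *holds.*

(1) *For fixed $B$, the asymptotic mean squared error of $\gamma_n(\hat k)$ is finite if and only if $B>\max(6,2-4\rho)$. It then exceeds that of $\gamma_n([k_0(n)])$ by the factor*

$$\frac{2aE\Theta^{-1}+E\Theta^{2a}}{1+2a}>1.$$

(2) *If $B=B(n)=O(n^K)$ for some $K$, then $\hat k/k_0(n)\xrightarrow{p}1$ if and only if $B\to\infty$.*

## 3. PROOFS

Following Erdős *et al.* (2013), we write $Y\prec Y'$ or $Y=O_\prec(Y')$ if $P(|Y|>n^\kappa Y')=O(n^{-K})$ for all $\kappa,K>0$, uniformly in the indices involved. An event is *negligible* if its probability is $O(n^{-K})$ for all $K$. Such bounds hold simultaneously for polynomially many indices. By Markov's inequality they pass to conditional expectations of polynomially bounded variables.

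Each of $N$, $m/N$ and $n/m$ exceeds a positive power of $n$. The letters $\theta,\kappa$ denote small positive constants, $R$ an arbitrary fixed constant, and $C$ a constant that may change. In the resampling arguments we take $c<0$. The other sign only reflects the drift, which does not change the limit laws.

Write $X_i=U(1/V_i)$ with $V_i$ independent and uniform. In a given resample let $\Gamma_1\le\Gamma_2\le\cdots$ be the points $mV_i$, with multiplicities. Put $\lambda(s):=\gamma^{-1}\log U(m/s)$, so that

$$\lambda'(s)=-s^{-1}\{1+(c/\gamma)(s/m)^a(1+o(1))\},\qquad s/m\to0.$$

With $d_j:=\lambda(\Gamma_j)-\lambda(\Gamma_{l+1})$ define

$$H_l:=\frac1l\sum_{j\le l}d_j,\qquad S_l:=\frac{lT(l)}{2\gamma^2}=\frac12\sum_{j\le l}d_j^2-lH_l^2.$$

When several resamples are considered together, $S_l$ denotes the vector of these statistics. Then $k_B^*(m)$ minimizes $|S_l|/l$.

Call an observation *private* to a resample if it occurs there and in no other resample. For $B\ge2$ we allow finitely many further resamples of size at most $m$, which enter only through this definition. Let $\Gamma'_1<\Gamma_2'<\cdots$ be the points of the $m'$ private observations, each counted once, and call the remaining $m-m'$ points *extra*. Put $\omega:=1-m'/m$ and $q:=m/n+1/m$.

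Then $\omega\prec q$, and all multiplicities are $\prec1$. Bernstein's inequality, given the resampling indices, shows that simultaneously for all intervals $J\subset(0,m)$,

$$\begin{aligned}\#\{\text{points in }J\}&=|J|+O_\prec(1+|J|^{1/2}),\\ \#\{\text{extra points in }J\}&=\omega|J|+O_\prec(1+(q|J|)^{1/2}).\end{aligned} \tag{3.1}$$

In particular $e_j:=\Gamma_j-j\prec j^{1/2}$, and gaps between private points are $\prec1$. Also $\log\Gamma_1\prec1$.

Let $\mathcal G$ be generated by all resampling indices, by the $V_i$ that are not private to one of the $B$ resamples, and by the ranking of the private observations within each resample. With $\Gamma_0'=0$, define $E_i$ by

$$m-\Gamma_i'=(m-\Gamma'_{i-1})\exp\{-E_i/(m'-i+1)\}.$$

The $E_i$ of all $B$ resamples are independent standard exponential variables, independent of $\mathcal G$. For $i\le m/2$,

$$\Gamma_i'-\Gamma'_{i-1}=E_i/(1-\omega)+O_\prec(i^{1/2}/m). \tag{3.2}$$

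The index $\iota(k):=\min\{i:\Gamma_i'\ge\Gamma_{k+1}\}$ is a stopping time given $\mathcal G$. Let $\mathcal F_k$ be generated by $\mathcal G$ and the $E_i$, $i\le\iota(k)$, of every resample. Then $S_k$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the resamples are independent, and the $E_{\iota(k)+i}$, $i\ge1$, are independent standard exponential variables.

Finally, let $D(l)$ be the value of $S_l$ when $\Gamma_j=j$ for all $j$, and put

$$w(x):=1+2\log x+\tfrac12\log^2x,\qquad\delta_j:=\Gamma_{j+1}-\Gamma_j-1,$$

$$\mu_{k,l}:=D(l)-\sum_{j\le k}w(j/l)\delta_j,\qquad\sigma^2_{k,l}:=\sum_{k<j\le l}w(j/l)^2.$$

Since $w(1)=1=\int_0^1w^2$, we have $\sigma_{k,l}^2\asymp l-k$. Moreover $\sigma^2_{k,l}\sim l-k$ if $l\to\infty$ and $k/l$ tends to $0$ or $1$. The maximum and the total variation of $w(j/l)$ over $1\le j\le l$ are $\prec1$.

LEMMA 8. (1) *For $l\le m/\log m$,*

$$S_l=\mu_{l,l}+O_\prec(1+(l/N)^{a+1/2}), \tag{3.3}$$

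$$D(l)=(N/2a)^{1/2}(l/N)^{1+a}(1+o(1))+O(\log^2n). \tag{3.4}$$

(2) *There is $\eta>0$ such that for $0\le k<k'\le l\le(Nm)^{1/2}$,*

$$\mu_{k,l}-\mu_{k',l}=\sum_{k<j\le k'}w(j/l)(E_{\iota(k)+j-k}-1)+O_\prec(1+n^{-\eta}(k'-k)^{1/2}). \tag{3.5}$$

(3) *For $n^\theta\le k<l\le\min(2k,RN)$,*

$$S_l-S_{l-1}=-\delta_l+O_\prec(l^{-1/2}),\qquad\mu_{k,l}=S_k+O_\prec(1+(l-k)k^{-1/2}).$$

*Proof.* (1) Put $\alpha_l:=(l/m)^a$, so that $\alpha_ll^{1/2}\asymp(l/N)^{a+1/2}$. Let $d_j^0:=\lambda(j)-\lambda(l+1)$. Then $d^0_j=\log((l+1)/j)+r_j$ with

$$r_j=\frac c{\gamma a}(\alpha_{l+1}-\alpha_j)(1+o(1)).$$

Summation gives

$$D(l)=\sum_j(\log(l/j)-2)r_j+O(l\alpha_l^2+\log^2n)=-\frac{ac}{\gamma(1+a)^2}\,l\alpha_l(1+o(1))+O(\log^2n),$$

which is (3.4). Next,

$$x_j:=d_j-d_j^0=\frac{e_{l+1}}{l+1}-\frac{e_j}j+O_\prec(j^{-1}+\alpha_lj^{-1/2}).$$

This follows from Taylor's formula for $j\ge n^\kappa$ and from $\log\Gamma_j\prec1$ for $j<n^\kappa$. As $x_j\prec j^{-1/2}$, the terms of $S_l$ that are quadratic in the $x_j$ are $\prec1$. Hence

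$$\begin{aligned}S_l-D(l)&=\sum_{j\le l}(\log(l/j)-2)x_j+O_\prec(1+\alpha_ll^{1/2})\\&=-e_{l+1}+\sum_{j\le l}(2+\log(j/l))\frac{e_j}{j}+O_\prec(1+\alpha_ll^{1/2}).\end{aligned}$$

Since $\delta_j=e_{j+1}-e_j$ and $xw'(x)=2+\log x$, summation by parts gives (3.3).

(2) By (3.1),

$$h':=\iota(k+h)-\iota(k)=(1-\omega)h+O_\prec(1+(qh)^{1/2}),$$

and $\Gamma_{k+1}=\Gamma'_{\iota(k)}+O_\prec(1)$. Add up $h'$ terms of (3.2). Replacing $h'$ by $h$ in the centered sum costs $O_\prec(|h-h'|^{1/2})$, so

$$\sum_{k<j\le k+h}\delta_j=\sum_{i\le h}(E_{\iota(k)+i}-1)+O_\prec(1+h^{1/2}(q^{1/2}+l/m)).$$

Summation by parts gives (3.5).

(3) With $\zeta_l:=l(\lambda(\Gamma_l)-\lambda(\Gamma_{l+1}))$ we have the identity

$$S_l-S_{l-1}=\frac{l-1}{l}H_{l-1}(H_{l-1}-\zeta_l)-\frac{\zeta_l^2}{2l}. \tag{3.6}$$

In the stated range $\alpha_l=O(l^{-1/2})$. Therefore $H_{l-1}=1+O_\prec(l^{-1/2})$ and $\zeta_l=(1+\delta_l)(1+O_\prec(l^{-1/2}))$, which gives the first claim. For the second, sum the first over $(k,l]$ and compare with (3.3), using $w(j/l)=1+O((l-k)/k)$. ∎

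By Komlós *et al.* (1976) there are independent Brownian motions $\beta$, one for each resample and independent of $\mathcal F_0$, with $\sum_{i\le h}(E_{\iota(0)+i}-1)=\beta(h)+O_\prec(1)$. The process

$$W_0(t):=-\int_0^tw(s/t)\,d\beta(s)$$

is again a standard Brownian motion (cf. Lévy, 1957). Indeed, $w(e^{-y})$ is the Laguerre polynomial of degree two, so its orthogonality to polynomials of lower degree gives $\int_0^sw(x/s)w(x/t)\,dx=s$ for $s\le t$. Lemma 8 yields

$$S_l=D(l)+W_0(l)+O_\prec(1+n^{-\eta}l^{1/2}+(l/N)^{a+1/2}),\qquad l\le(Nm)^{1/2}. \tag{3.7}$$

From now on we realize $Z$ with $W(t)=N^{-1/2}W_0(Nt)$. Its law does not depend on $n$, and $N^{-1/2}S_{[Nt]}-Z(t)\xrightarrow p0$ uniformly on compact subsets of $(0,\infty)$.

LEMMA 9. *For one resample, small $\theta$ and every $y>0$,*

$$P\Big(\min_{l\le n^\theta}\frac{|S_l|}l\le N^{-1/4}\Big)\to0,\qquad\lim_{R\to\infty}\limsup_{n\to\infty}P\Big(\min_{RN\le l\le m/\log m}\frac{|S_l|}l\le yN^{-1/2}\Big)=0.$$

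*Proof.* With probability tending to one, the first $[n^\theta]+1$ points are distinct and lie below $n^{2\theta}$. Fix $l\le n^\theta$ and an observation $i$ that occurs once in the resample, and condition on everything except $V_i$. If $i$ has rank $l+1$, then $S_l$ is a quadratic in $\lambda(mV_i)$ with leading coefficient $-l/2$. The conditions $|S_l|\le lN^{-1/4}$ and $mV_i\le n^{2\theta}$ thus confine $mV_i$ to a set of measure $O(n^{2\theta}N^{-1/8})$. Summing over $i$ and $l$ gives the bound $O(n^{3\theta}N^{-1/8})$.

For $l\ge Nn^\kappa$, (3.3) and (3.4) give $|S_l|\ge D(l)/2$ outside a negligible event. For $RN\le l\le Nn^\kappa$ use (3.7) and the fact that $W(t)/t\to0$. ∎

*Proof of Theorem* 1. By time inversion,

$$Y(s):=sZ(1/s)=\tilde W(s)+s^{-a}\mathbf b,\qquad\mathbf b:=(2a)^{-1/2}(1,\dots,1),$$

where $\tilde W$ is a Brownian motion. Hence $|Y|$ tends to infinity at both ends of $(0,\infty)$. On compact intervals the law of $Y$ is equivalent to that of $\tilde W$. So $Y$ has no zero, and the minima of $|Y|$ over disjoint closed intervals with rational endpoints differ almost surely. This gives the unique minimizer.

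In view of (3.7) and Lemma 9, it remains to show that for every $y$,

$$\lim_{t_0\downarrow0}\limsup_{n\to\infty}P\big(|S_l|\le ylN^{-1/2}\text{ for some }n^\theta\le l\le t_0N\big)=0. \tag{3.8}$$

Outside a negligible event, such an $l$ satisfies $|W_0(l)|\le ClN^{-1/2}+l^{1/2}n^{-\kappa}$ for some fixed $\kappa>0$. Brownian motion started at $x$ hits the centered ball of radius $r$ with probability $\min(1,(r/|x|)^{B-2})$. The probability that there is such an $l$ in $[s,2s]$ is therefore at most

$$C\big((s/N)^{1/2}+n^{-\kappa}\big)^{B-2}.$$

The sum over dyadic $s$ is $O(t_0^{1/2})+o(1)$. This proves (3.8). Note that the limit is asymptotically independent of $\mathcal G$. ∎

The cases $B=1$ and $B=2$ depend on values of $S_l$ far below the error in (3.7). We first record a monotonicity property. Let $n^\theta\le l\le RN$, and move the point $s$ of the observation of rank $l+1$, keeping the others fixed, as long as it occupies that rank. If $l'$ points lie strictly below $s$, then

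$$dS_l/ds=-|\lambda'(s)|(2l'-l)H_l.$$

Outside a negligible event the observation has multiplicity at most $l/4$, and $s\le2l$, and $H_l\ge1/2$. These conditions define an interval of values of $s$, on which $dS_l/ds\le-1/16$. Hence

$$\text{the $s$ in this interval with $|S_l|\le r$ form a set of measure at most $32r$.} \tag{3.9}$$

Let $G_{k,l}(r)$ be the mass of $[-r,r]$ under $N(\mu_{k,l},\sigma^2_{k,l})$. Note that $G_{k,l}(r)\le Cr(l-k)^{-1/2}$. For one resample, consider the relation

$$P(|S_l|\le r\mid\mathcal F_k)=G_{k,l}(r)+O_\prec(\varrho\,r(l-k)^{-1/2}). \tag{3.10}$$

LEMMA 10. *Fix $\theta>0$, and let $l\le RN$ and $r\ge n^{-2}$. There are $\eta'>0$ and $C_0$ with the following properties.*

(1) *If* (3.10) *holds at $k'$, where $l-k'\ge\max(n^\theta,r^2)$, then it holds with $\varrho+n^{-\eta'}$ at every $k$ with $l-k\ge C_0(l-k')$.*

(2) *If $r\ge n^\theta$ and $l-k\ge r^2$, then* (3.10) *holds with $\varrho=n^{-\eta'}$.*

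(3) *If $B=1$, $r\le1$ and $l-k\ge n^\theta$, then $P(|S_l|\le r\mid\mathcal F_k)\prec r(l-k)^{-1/2}$.*

(4) *If $B=1$, there is a $\mathcal G$-measurable set $\mathcal T$ with $\#\mathcal T\prec Nn^{-\eta'}$ such that the following holds for $l\notin\mathcal T$, $l\ge N^{1/2}$ and $r\le RN^{-1/2}$. We have $P(|S_l|\le r\mid\mathcal F_{l-1})\prec r$, and* (3.10) *holds with $\varrho=n^{-\eta'}$ whenever $l-k\ge N^{1/4}$.*

*Proof.* (1) Put $h=l-k$ and $h'=l-k'$. Choose $C_0$ such that $\sigma^2_{k,l}-\sigma^2_{k',l}\asymp h$ for $h\ge C_0h'$, and let $2\eta'=\min(\eta,\theta/2)$. By (3.5) and the Berry–Esseen inequality, the law of $\mu_{k',l}$ given $\mathcal F_k$ is within Kolmogorov distance $O_\prec(n^{-2\eta'})$ of $N(\mu_{k,l},\sigma^2_{k,l}-\sigma^2_{k',l})$.

It suffices to treat $C_0h'\le h\le n^{\eta'}h'$, since a bounded number of such steps reaches every $k$. As a function of $\mu_{k',l}$, the quantity $G_{k',l}(r)$ is unimodal with maximum $O(r/\sqrt{h'})$. Integration by parts gives

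$$E(G_{k',l}(r)\mid\mathcal F_k)=G_{k,l}(r)+O_\prec(n^{-2\eta'}r/\sqrt{h'}),$$

and this error is $\prec n^{-\eta'}r/\sqrt h$.

It remains to average the remainder in (3.10) at $k'$. We have $S_l-\mu_{k',l}\prec\sqrt{h'}$. So on $\{|\mu_{k',l}|>n^\kappa\sqrt{h'}\}$ both the probability and $G_{k',l}(r)$ are $\prec n^{-K}$ for all $K$. The complementary event has conditional probability $\prec n^\kappa\sqrt{h'/h}$. The average is thus $\prec n^\kappa\varrho r/\sqrt h$ for every $\kappa>0$.

(2) For $r^2\le h\le r^2n^{\eta'}$, apply the Berry–Esseen bound with $k'=l$, together with (3.3). For larger $h$ apply (1).

(3) For $B=1$ the ranks at which ties occur are $\mathcal G$-measurable. Given the preceding distinct points, the point of rank $l+1$ has a density bounded by 2, outside a negligible event. Since multiplicities are $\prec1$, (3.9) gives $P(|S_l|\le r\mid\mathcal F_{k'})\prec r$ for $l-k'=\lceil n^\kappa\rceil$. This is (3.10) with $\varrho=n^{\kappa/2}$. Apply (1), and note that $\kappa$ is arbitrary.

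(4) Choose $\eta_0>0$ with $n^{-\eta_0}\ge q+N^{-1/4}$. Put $h_0=[n^{\eta_0/4}]$ and $\epsilon=n^{-\eta_0/2}$. Let $\mathcal T$ be the set of $l\le RN$ for which $\Gamma_{l-h_0+1},\dots,\Gamma_{l+1}$ contain a tie. By (3.1), $\#\mathcal T\prec h_0(1+qN)\prec N\epsilon$.

Let $l\notin\mathcal T$. By (3.2) and (3.6), each of the last $h_0$ increments of $S$ equals $1-E+O_\prec(n^{-\eta_0})$, with a new exponential variable $E$. The last increment has derivative $-1+O_\prec(n^{\kappa-\eta_0})$ with respect to its $E$ on $[0,n^\kappa]$. Up to terms $O_\prec(n^{-K})$, the probability $P(|S_l|\le r\mid\mathcal F_{l-1})$ therefore lies between the two expressions

$$2r(1+O(\epsilon))\,e^{-(1+S_{l-1})}\,1\{1+S_{l-1}\ge\pm\epsilon\}.$$

This gives the first claim. Now average over the preceding $h_0-1$ exponential variables, whose sum has a density bounded by 1. We obtain

$$P(|S_l|\le r\mid\mathcal F_{l-h_0})=2r\{g(-S_{l-h_0})+O_\prec(h_0\epsilon)\},$$

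where $g$ is the density of a sum of $h_0$ independent copies of $1-E$.

Let $\phi_v$ be the $N(0,v)$ density. The local limit theorem gives $g=\phi_{h_0}+O(1/h_0)$ uniformly (Petrov, 1975, Chap. VII). By Lemma 8(3),

$$G_{l-h_0,l}(r)=2r\{\phi_{h_0}(S_{l-h_0})+O_\prec(1/h_0)\}.$$

Thus (3.10) holds at $l-h_0$ with $\varrho=n^{-\eta_0/8}$. Apply (1), decreasing $\eta'$ if necessary. ∎

*Proof of Theorem* 2. Fix $0<t_0<t_1<1/t_0$ and $y_1,y_2>0$. Let $\psi(t)$ equal $y_1t$ on $[t_0,t_1]$, $y_2t$ on $(t_1,1/t_0]$, and zero elsewhere. For $t_0N\le l\le N/t_0$ put

$$A_l:=\{|S_l|\le\psi(l/N)N^{-1/2},\ l\notin\mathcal T\},\qquad p_l:=P(A_l\mid\mathcal F_{l-1})\prec N^{-1/2}.$$

We first show that

$$\sum_lp_l-I\xrightarrow p0,\qquad I:=2\int\psi\,dL. \tag{3.11}$$

Let $h=[\Delta N]$ with $\Delta<t_0$, and $\bar p_l:=P(A_l\mid\mathcal F_{l-h})$. The differences $p_l-\bar p_l$ and $p_{l'}-\bar p_{l'}$ are orthogonal if $l'-l\ge h$. For $0\le l'-l<h$ use Lemma 10(4). It gives $P(A_l)\le C/N$. It also shows that $E(p_{l'}+\bar p_{l'}\mid\mathcal F_{l-1})$ is $\prec N^{-1/2}$, and is at most $CN^{-1/2}(l'-l)^{-1/2}$ outside a negligible event when $l'-l\ge N^{1/4}$. Summation yields

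$$E\Big(\sum_l(p_l-\bar p_l)\Big)^2\le C\Delta^{1/2}+o(1).$$

By Lemma 10(4), (3.4) and (3.5),

$$\sum_l\bar p_l=2\int\psi(t)\,\phi_{v(t)}(Z^\Delta(t))\,dt+o_p(1).$$

Here $Z^\Delta(t)$ and $v(t)$ are the conditional mean and variance of $Z(t)$ given $\beta$ up to time $N(t-\Delta)$. The integral representation of $W_0$ shows that, uniformly on the support of $\psi$,

$$v(t)=\Delta(1+O(\Delta)),\qquad Z^\Delta(t)=Z(t-\Delta)+O(\Delta)\quad\text{a.s.}$$

Hence

$$\phi_{v(t)}(Z^\Delta(t))=\phi_\Delta(Z(t-\Delta))+O(\Delta^{1/2})\,\phi_{2\Delta}(Z(t-\Delta)).$$

By the occupation formula and the continuity of local time, twice the integral tends to $I$ as $\Delta\to0$. This proves (3.11).

Next we show that for any events $C_n\in\mathcal F_{k_n}$ with $k_n=o(N)$,

$$P(C_n\cap\{\text{no }A_l\text{ occurs}\})-P(C_n)\,Ee^{-I}\to0. \tag{3.12}$$

Let $\Pi_l:=\prod_{j\le l}(1-1_{A_j})/(1-p_j)$, stopped before the first $j$ with $\sum_{i\le j}p_i>K_0$ or $p_j>1/2$. This is a martingale bounded by $e^{2K_0}$, and the sum of its expected absolute increments is bounded.

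Take a step function $f$ with compact support in $(0,\infty)$. Let $\Psi_l$ be the product over $i\le\iota(l)$ of the variables $\exp\{\mathrm if(i/N)(E_i-1)N^{-1/2}\}$, each divided by its mean. This is a bounded martingale with increments $\prec N^{-1/2}$. For large $n$ both martingales equal 1 at $k_n$. Therefore

$$E\,1_{C_n}\Pi_\infty\Psi_\infty=P(C_n)+\sum_lE\,1_{C_n}(\Pi_l-\Pi_{l-1})(\Psi_l-\Psi_{l-1})=P(C_n)+o(1).$$

Put $\beta_N(t):=N^{-1/2}\beta(Nt)$. We have shown that

$$E\,1_{C_n}\Pi_\infty\,\Phi(\beta_N)-P(C_n)\,E\Phi(\beta_N)\to0$$

for $\Phi(\beta_N)=\exp(\mathrm i\int f\,d\beta_N)$. These functionals span a dense subspace of $L^1$ of Wiener measure, and $\Pi_\infty$ is bounded. So the relation extends to every bounded measurable $\Phi$. When no stopping occurs,

$$1\{\text{no }A_l\text{ occurs}\}=\Pi_\infty\prod_l(1-p_l).$$

Using (3.11), taking $\Phi=e^{-I}$ and letting $K_0\to\infty$, we obtain (3.12).

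By Lemma 10(3), the indices in $\mathcal T$ contribute $o(1)$ to the probability that $N^{3/2}|S_l|/l\le y$ for some $l\ge n^\theta$. So (3.12) gives the joint limit of the minima of $N^{3/2}|S_l|/l$ over $[t_0N,t_1N]$ and $(t_1N,N/t_0]$. Given $Z$, the limits are independent exponential variables with rates

$$2(\Lambda(t_1)-\Lambda(t_0))\quad\text{and}\quad2(\Lambda(1/t_0)-\Lambda(t_1)).$$

Furthermore, by Lemma 10(3) and (4),

$$\sum_{n^\theta\le l\le t_0N}P(|S_l|\le ylN^{-3/2})\le Cyt_0^{3/2}+o(1).$$

Lemma 9 covers the remaining $l$. Letting $t_0\downarrow0$ gives

$$P(C_n\cap\{k_1^*(m)\le t_1N\})-P(C_n)\,E\frac{\Lambda(t_1)}{\Lambda(\infty)}\to0. \tag{3.13}$$

The theorem is the case in which $C_n$ is the whole space. ∎

*Proof of Theorem* 3. Let $\|\cdot\|$ be the maximum norm in the plane. Fix $0<v<u<u'\le1$, and put $r=N^{v/2}$, $l_1=[RN^u]$ and $l_2=[RN^{u'}]$. We first show that

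$$P\Big(\min_{l_1<l\le l_2}\|S_l\|\le r\Bigm|\mathcal F_{l_1}\Big)\xrightarrow p\frac{u'-u}{u'-v}. \tag{3.14}$$

The probability $g(k,l):=P(\|S_l\|\le r\mid\mathcal F_k)$ is a product of two factors to which Lemma 10(2) applies. Outside a negligible event, $g(k,l)\le Cr^2/(l-k)$ for all $k<l\le2RN$. For $k\ge l_1$ we also have

$$g(k,l)\sim\frac{2r^2}{\pi(l-k)}$$

uniformly in each of the two ranges

$$kn^\kappa\le l\le Nn^{-\kappa};\qquad\qquad\|S_k\|\le r,\quad r^2n^\kappa\le l-k\le kn^{-\kappa}.$$

Indeed, in both ranges $\sigma^2_{k,l}\sim l-k$ and $r+|\mu_{k,l}|=o(\sqrt{l-k})$. In the first this follows from (3.4) and $\mu_{k,l}-D(l)\prec\sqrt k$, and in the second from Lemma 8(3).

Let $O(k,k')$ count the $l\in(k,k']$ with $\|S_l\|\le r$. We sum $g(l_1,l)$ over $l$. The terms outside the first range have total expectation $O(\kappa r^2\log n)$, because $Eg(l_1,l)\le Cr^2/l$. Since $\kappa$ is arbitrary,

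$$E(O(l_1,l_2)\mid\mathcal F_{l_1})=\tfrac2\pi r^2\log N\,(u'-u+o_p(1)),$$

and the same holds with $2l_2$ in place of $l_2$. Similarly, using both ranges and the upper bound for $g$,

$$E(O(k,k+l_2)\mid\mathcal F_k)=\tfrac2\pi r^2\log N\,(u'-v+o(1))\qquad\text{on }\{\|S_k\|\le r\},$$

uniformly in $l_1<k\le l_2$ outside a negligible event. If $k_*$ is the first $l>l_1$ with $\|S_l\|\le r$, then

$$O(l_1,l_2)\le1\{k_*\le l_2\}\,(1+O(k_*,k_*+l_2))\le O(l_1,2l_2).$$

Taking conditional expectations proves (3.14).

We also need that for every $\kappa>0$,

$$P\Big(\min_{n^\theta\le l\le RN}\|S_l\|\le n^{-3\kappa}\Big)\to0. \tag{3.15}$$

Let $S^{(i)}$ be the process obtained when $V_i$ is replaced by an independent copy. Given the resampling indices, it has the law of $S$ and is independent of $V_i$. The replacement changes every $\Gamma_j$ by $O_\prec(1)$, so $S^{(i)}_l-S_l\prec1$ by (3.3). Sum over the observation $i$ that has rank $l+1$ in the first resample, and integrate over $V_i$ using (3.9). Up to $O(n^{-K})$ this gives

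$$P(\|S_l\|\le n^{-3\kappa})\le32n^{-3\kappa}P(\|S_l\|\le n^\kappa)\le Cn^{-\kappa}/l.$$

Summing over $l$ proves (3.15).

Take a partition $1/3=u_0<\dots<u_J=1$, and let $Y_j$ be the minimum of $2\log\|S_l\|/\log N$ over $[RN^{u_{j-1}}]<l\le[RN^{u_j}]$. By (3.14) and (3.15), the $Y_j$ converge jointly to independent nonnegative variables with distribution functions

$$(u_j-u_{j-1})/(u_j-v),\qquad0\le v\le u_{j-1}.$$

They are also asymptotically independent of $\mathcal G$. Consider a Poisson process on $\{1/3<u<1,\ v<u\}$ with intensity $(u-v)^{-2}\,du\,dv$. The minima of $v^+$ over its points in the strips $u_{j-1}<u\le u_j$ have exactly this joint law.

Now $k_2^*(m)$ maximizes $\Xi_l:=2\log(l/|S_l|)/\log N$. The maximum of $\Xi_l$ over the $j$th block lies between $2u_{j-1}-Y_j$ and $2u_j-Y_j$, up to $o(1)$. By Lemma 9 and (3.15), $\Xi_l\le1$ for all $l$ outside the blocks, with probability close to one when $R$ and $n$ are large.

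The maximum $z^*$ of $z=2u-v^+$ over the Poisson points satisfies

$$P(z^*\le z)=\exp\Big(-\int_{z/2}^1\frac{du}{z-u}\Big)=\frac{2(z-1)}z,\qquad1<z<2.$$

Thus $z^*>1$. Only finitely many points exceed any level above 1, and their values of $z$ are distinct. Refining the partition shows that $\log k_2^*(m)/\log N$ converges in distribution to the first coordinate $\xi$ of the maximizing point.

In the coordinates $(u,z)$ the intensity is $(z-u)^{-2}\,du\,dz$ for $z<2u$, plus $du/u$ on the line $z=2u$. Hence $\xi$ has density

$$\frac{2u-1}{u^2}+\int_1^{2u}\frac{2(z-1)}{z(z-u)^2}\,dz=\frac{1-2u-2\log(2-2u)}{u^2},\qquad\tfrac12<u<1.$$

Integration gives the stated distribution function. ∎

*Proof of Proposition* 4. We use $Y$, $\tilde W$ and $\mathbf b$ from the proof of Theorem 1. For every $B\neq2$, the event $\tau_B>t\ge1$ forces $t^a|\mathbf b|\le2\sup_{s\le1}|\tilde W(s)|+|\mathbf b|$. This gives the positive moments.

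Let $B\ge3$, so that $1/\tau_B$ minimizes $|Y|$. If $1/\tau_B\ge s\ge2$, then after time $s$ the process $\tilde W$ visits the ball of radius $|\tilde W(1)|+2|\mathbf b|$. By the hitting formula this has probability at most $Cs^{-(B-2)/2}$.

Conversely, choose $r$ and $R$ such that, for every $s$, the event

$$\{\inf_{u\le s}|Y(u)|\ge r,\ |\tilde W(s)|\le R\sqrt s\}$$

has probability at least $1/4$. On this event $\tilde W$ later hits the ball of radius $r/2$ with conditional probability at least $(r/(2R\sqrt s))^{B-2}$. For large $s$ this implies $1/\tau_B>s$.

Let $B=1$. With probability of order $\sqrt t$, $W$ is positive on $[t,1]$. Then $Z(1)\ge(2a)^{-1/2}$, and $Z$ has no later zero with a conditional probability that is bounded below. This gives the lower bound.

For the upper bound let $P_t$ denote conditioning on $W$ up to time $t$, and let $t\le s\le1/2$. By Tanaka's formula,

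$$L(1)-L(s)\ge\sup_{u\le1/2}(\beta'(u)-Cu)-|Z(s)|,$$

where $\beta'$ is a Brownian motion independent of the past at time $s$. The supremum is below $x$ with probability at most $Cx$. Hence

$$P_t(L(1)-L(s)\le y)\le C(y+\sqrt s+|Z(t)|).$$

Since $\Lambda(\infty)\ge s(L(1)-L(s))$, the choice $s=\max(t,x^{2/3})$ gives

$$P_t(\Lambda(\infty)\le x)\le C(x^{1/3}+\sqrt t+|Z(t)|).$$

This bound is trivial when $s>1/2$. Put $x=\Lambda(t)/z$ and integrate over $0<z<1$ to obtain

$$P(\tau_1\le t)\le C\,E\big(\Lambda(t)^{1/3}+\sqrt t+|Z(t)|\big).$$

As $E\Lambda(t)\le tEL(t)\le Ct^{3/2}$, the right side is $O(\sqrt t)$. ∎

*Proof of Theorem* 5. Put $f_b(t):=NS_{b,[Nt]}^2/[Nt]^2$ on $[t_0,1/t_0]$, and let

$$f(t):=1/t+t^{2a}/(2a).$$

The function $f$ has its unique minimum at 1. Replace $f_b$ by zero if $\sup f_b>n$. By (3.7) this affects no $b\le B$, outside a negligible event, and afterwards $\sup f_b$ has bounded second moment. By exchangeability and convexity, for $B\ge B_0$,

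$$E\sup_t\Big|\frac1B\sum_{b\le B}f_b-f\Big|\le E\sup_t\Big|\frac1{B_0}\sum_{b\le B_0}f_b-f\Big|.$$

As $n\to\infty$ the right side tends to the same expression for independent copies of $Z_1(t)^2/t^2$, whose mean is $f(t)$. That expression tends to zero as $B_0\to\infty$, by the law of large numbers in $C[t_0,1/t_0]$.

Now fix $y$ and $\epsilon>0$. By (3.8) and Lemma 9 we can choose $t_0$ such that a given triple of resamples satisfies $N|S_l|^2/l^2>y$ for all $l\notin[t_0N,N/t_0]$, with probability at least $1-\epsilon$ for large $n$. By Markov's inequality, at least half of $[B/3]$ disjoint triples do so with probability at least $1-2\epsilon$. The average of $NS_{b,l}^2/l^2$ over $b$ then exceeds $y/7$ for all such $l$. Taking $y>7f(1)$ completes the proof. ∎

*Proof of Theorem* 6. We first check that the two minimizers are asymptotically independent. For $B\ge2$, apply Theorem 1 or 3 with $m=n_1$, treating the resamples of size $n_2$ as the further resamples allowed in the definition of private observations. Then $k_B^*(n_2)$ is $\mathcal G$-measurable.

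For $B=1$ take $m=n_2$. With probability tending to one, $k_1^*(n_1)$ equals the minimizer computed from only those observations with $V_i\le x:=N(n_1)\log n/n_1$. We have

$$n_2x=N(n_2)\,(n_2/n_1)^{1/(1+2a)}\log n.$$

So outside a negligible event these observations are determined by $\mathcal F_{k_n}$, with $k_n=[N(n_2)n^{-\kappa}]$ and $\kappa$ small. Independence follows from (3.13).

For $B\ne2$ we have $\nu\xrightarrow p2a/(1+2a)$. The last factor of $\tilde k$ thus tends to $k_0(n)/N(n)$. Also $N(n_1)^2/N(n_2)\sim N(n)$. For $B=2$ the logarithm of that factor is bounded in probability. This gives the limits of $\hat k$ and $\tilde k$.

Now form the $\Gamma_j$ from the full sample, with $m=n$. Outside a negligible event, uniformly in $n^\theta\le k\le n/\log n$,

$$\frac{\gamma_n(k)}\gamma-1=P_k+\frac{c}{\gamma(1+a)}\Big(\frac kn\Big)^a(1+o(1)),\qquad P_k:=\frac1k\sum_{j\le k}\log\frac{\Gamma_{k+1}}{\Gamma_j}-1.$$

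Here $P_k+1$ is distributed as the mean of $k$ independent standard exponential variables.

Replace every resampled observation by an independent copy. The new sample is independent of $\hat k$. As in (3.1), the replacement changes $\Gamma_j$ by $O_\prec(1+(jn_1/n)^{1/2})$. It therefore changes $\sqrt kP_k$ by $O_\prec(k^{-1/2}+(n_1/n)^{1/2})$. Hence $\sqrt{\hat k}P_{\hat k}$ is asymptotically standard normal and independent of $\hat k$, which gives (1).

In (2) the limit exponent exceeds $\varepsilon$ and differs from 1 almost surely. If it is below 1, the term $P_{\hat k}$ dominates, and if it is above 1, the bias dominates. In both cases the error is of larger order than $k_0(n)^{-1/2}$. ∎

*Proof of Corollary* 7. For $B\neq2$ the limit in Theorem 6(1) has second moment $E\Theta^{-1}+E\Theta^{2a}/(2a)$. For $\gamma_n([k_0(n)])$ the corresponding value is $1+1/(2a)$.

By Proposition 4 and independence, the former is finite if and only if $E\tau_B^{-2}$ and $E\tau_B^{-2a}$ are finite. This means $|B-2|/2>\max(2,2a)$, that is, $B>\max(6,2+4a)$. The factor exceeds 1 because $\Theta$ is nondegenerate and $2a/x+x^{2a}>1+2a$ for $x\ne1$. The case $B=2$ is Theorem 6(2).

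If $B\to\infty$, Theorem 5 applied to $n_1$ and $n_2$ gives $\hat k/k_0(n)\xrightarrow p1$. Otherwise $B$ is constant along a subsequence, and Theorem 6 excludes this limit. ∎

## 4. CONSEQUENCES FOR SIMULATION AND ESTIMATION

The distributions in the i.i.d. experiments of Danielsson *et al.* (2001) satisfy (1.1). The type-II extreme value distribution has $\rho=-1$, and the Student-$t$ distribution with $d$ degrees of freedom has $\rho=-2/d$. By Corollary 7, seven resamples are necessary and sufficient for a finite asymptotic mean squared error in the extreme value case and for $d\ge2$. The Cauchy distribution needs eleven.

The 500 to 5,000 resamples used in that paper are far above these thresholds. Even so, $\hat k/k_0(n)$ has a nondegenerate limit as long as $B$ is held fixed, so $B$ must be increased with the sample size if consistency is wanted. Theorem 5 shows that the increase may be arbitrarily slow.

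These conclusions are asymptotic, and we report no simulations. They concern a deterministic $n_1$ and independent data. They do not cover the heuristic choice of $n_1$ or the dependent processes considered in that paper.
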